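# THE MAXIMAL DEVIATION OF A DENSITY ESTIMATE WITH VERY SMALL BANDWIDTH

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The largest error of a curve estimate over a fixed region is a natural statistic for both confidence bands and tests of fit. For kernel estimates of a density on the line, Rosenblatt [16], reporting joint work with Bickel, showed that the normalized maximal deviation has a double exponential limit law when the bandwidth $b$ tends to zero with $n^{-1/24}=O(b)$. He expected this restriction to be far too strong. The maximum over a finite set of points had been treated by Woodroofe [17]. The restriction has since been relaxed and the result extended, in particular to $d$ dimensions ([4], [15], [10], [11]; see also [7]). These later arguments replace the estimate by a Gaussian process. The weakest published conditions known to me are essentially of the form $nb^d/(\log n)^3\to\infty$.

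When $nb^d$ is of order $\log n$ or less, the Gaussian approximation fails even to first order. First order results for the maximum are available there ([8], [13]), but I have found no limit distribution for smooth weight functions. For counts, which correspond to indicator weights, discreteness eventually destroys the double exponential law ([2], [14]). Exact tail estimates for related Poisson models, with indicator or monotone weights, are given in [6] and [12].

We shall see that a smooth weight function behaves quite differently. Let the density be bounded, and let it be positive and Hölder continuous near the unit cube. Let the weight function be twice continuously differentiable, sufficiently decaying and nonnegative, with a single nondegenerate highest point. The Gaussian weight function is an example. Theorem 1 states that, with suitable normalizing constants, *the double exponential law holds for every bandwidth $b\to0$ such that*

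$$\log^+\frac1{nb^d}=o\big((\log n)^{1/2}\big).\tag{1}$$

This covers all bandwidths with $nb^d\to\infty$, those with $nb^d$ constant, and a range in which $nb^d\to0$. Nonnegativity and the condition on the highest point are not needed if $nb^d/\log(1/b)\to\infty$.

Theorem 2 shows that *the $o$ in (1) cannot be replaced by $O$*. For the same densities and peaked weight functions, it determines the limit laws when $\log(1/nb^d)\sim c(\log n)^{1/2}$. They are laws of the larger of two independent double exponential variables whose scales are in the ratio $e^{2c^2/d}$. One of the two may be absent, but for every $c>0$ there are bandwidths for which both are present.

Three familiar devices are combined. The first is Cramér's change of measure, used for Poisson fields in [6]. The second is integration by parts in the positions of the points, as in Bismut's calculus for jump processes [5]. The third is the passage from sojourns to maxima, due to Berman [3] (see also [1]). The integration by parts replaces a local limit theorem, and this allows one argument to cover the whole range (1).

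**2. The estimate and the normalizing constants.** Let $X_1,\dots,X_n$ be independent observations in $R^d$ with density $f$. Let $b=b(n)\to0$, and set $\lambda=nb^d$, $L=\log b^{-d}$ and

$$f_n(x)=\frac1\lambda\sum_{j=1}^n w\Big(\frac{x-X_j}b\Big),\quad Z_n(x)=\Big(\frac\lambda{f(x)}\Big)^{1/2}[f_n(x)-Ef_n(x)],\quad M_n=\max_{x\in[0,1]^d}Z_n(x).\tag{2}$$

The conditions on $f$ and $w$ are as follows.

(F) *$f$ is bounded. In a neighborhood of $[0,1]^d$ it is positive and Hölder continuous with some exponent $\beta\in(0,1]$.*

(W1) *$w$ is twice continuously differentiable, $\int w=1$, and $w$ and its derivatives up to second order are $O((1+|v|)^{-d-1})$.*

(W2) *$w\ge0$, the maximum $w_0$ of $w$ is attained only at the origin, and $Q=-\nabla^2w(0)$ is positive definite.*

The weight functions of the theorem in [16] satisfy (W1). *We assume throughout (F), (W1) and $\log^+(1/\lambda)=O((\log n)^{1/2})$. Unless $\lambda/L\to\infty$, we also assume (W2).* Notice that $L\le2\log n$ for large $n$.

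A prime on a vector denotes its transpose. Let $\alpha=\int w^2$ and

$$\psi(\tau)=\int(e^{\tau w}-1-\tau w),\qquad J(\tau)=\tau\psi'(\tau)-\psi(\tau),\qquad A(\tau)=\int\nabla w\,\nabla w'\,e^{\tau w}.\tag{3}$$

The function $J$ increases from $0$ to $\infty$ on $[0,\infty)$; it also governs the first order result of [13]. The matrix $A(\tau)$ is positive definite, since no directional derivative of $w$ vanishes identically. Put $\mu=\lambda\min_{[0,1]^d}f$ and define $\theta_n,a_n,\nu_n$ by

$$\mu J(\theta_n)=L,\qquad a_n=\theta_n\mu^{1/2},\qquad \nu_n=b^{-d}\det\{a_n^2A(\theta_n)/2\pi\}^{1/2}.\tag{4}$$

The constant $\nu_n$ will play the part of an effective number of independent trials. The centering $m_n$ involves only the distribution of the estimate at single points:

$$\Sigma_n(y)=\nu_n\int_{[0,1]^d}P[Z_n(x)>y]\,dx,\qquad m_n=\inf\{y:\Sigma_n(y)\le1\}.\tag{5}$$

By passing to subsequences we may suppose that $\lambda/L$ tends to $\infty$, to a finite positive limit, or to $0$. Call these cases I, II and III. For the same reason, an estimate proved for an arbitrary sequence of parameter values holds uniformly in the parameter. Large and small positive constants are denoted by $C$ and $c_0$, and may change from line to line.

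Let $R=L^2$ and $\tilde w(v)=w(v)\chi(v/R)$. Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ for $|v|\le\frac12$, and $\chi=0$ for $|v|\ge1$. The bounds in (W1) hold for $\tilde w$ uniformly in $n$. A tilde on $\psi,J,A$ means that $w$ is replaced by $\tilde w$. We have
$$\psi'(\tau)=\int w\,(e^{\tau w}-1),\qquad \tau A(\tau)=-\int\nabla^2w\,(e^{\tau w}-1).$$

The following relations hold with or without tildes. If $\tau\to0$, then

$$\psi'(\tau)\sim\alpha\tau,\qquad J(\tau)\sim\alpha\tau^2/2,\qquad A(\tau)\to A(0).\tag{6}$$

If $\tau$ has a finite positive limit, the three functions tend to their untruncated values at that limit. Finally let $\tau\to\infty$, assume (W2), and put $\gamma(\tau)=e^{\tau w_0}(2\pi/\tau)^{d/2}(\det Q)^{-1/2}$. By Laplace's method the measure $(e^{\tau w}-1)dv/\gamma(\tau)$ tends weakly to a unit mass at the origin. Hence

$$\psi'(\tau)\sim w_0\gamma(\tau),\qquad J(\tau)\sim\tau w_0\gamma(\tau),\qquad \tau A(\tau)\sim\gamma(\tau)Q.\tag{7}$$

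Thus $\theta_n\to0$ in case I, $\theta_n$ has a finite positive limit in case II, and $w_0\theta_n\sim\log(L/\lambda)$ in case III. With $y_n=\mu^{1/2}\psi'(\theta_n)$, we have in every case

$$\theta_n=O(L^{1/2}),\qquad\lambda\theta_n^2=O(L),\qquad a_ny_n\asymp L.\tag{8}$$

Call an event *rare* if its probability is $O(e^{-KL})$ for every $K$. Write $\|\cdot\|_L$ for the $L$th moment norm. Let $\xi$ be the centered sum of a function $g$ over a sample or a Poisson process with mean measure $\varsigma$. Bernstein's inequality gives

$$\|\xi\|_L\le C\Big\{\Big(L\int g^2d\varsigma\Big)^{1/2}+L\sup|g|\Big\}.\tag{9}$$

LEMMA 1. *Let $\xi(t)$ be a continuously differentiable random field on a cube of side 2, with $\|\xi(t)\|_L+\|\nabla\xi(t)\|_L\le\sigma$ for all $t$. The event that its $C^{1/2}$ norm exceeds $\sigma\log L$ is rare.*

PROOF. By the inequalities of Morrey and Hölder, for $L\ge2d$ the $C^{1/2}$ norm is at most $C$ times the $W^{1,L}$ norm, with $C$ independent of $L$. The $L$th moment of the latter is at most $(C\sigma)^L$. Markov's inequality gives the bound $(C/\log L)^L$. ∎

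**3. The approximating shot noise process.** The two stages of this section are common to both theorems. The first replaces the estimate by stationary shot noise on small blocks. The second expresses the tail of the maximum of that process through its tail at one point.

(i) Choose $\ell\sim L^3$ so that $1/(\ell b)$ is an integer. Divide $[0,1]^d$ into $e^L\ell^{-d}$ cubes $B_i$ of side $\ell b$ with centers $x_i$, and put $\mu_i=\lambda f(x_i)$. Let $\mathbb T$ be the $d$-dimensional torus of side $3\ell$. With $V_k$ the points of a Poisson process of intensity $\mu_i$ on $\mathbb T$, set
$$S_i(t)=\sum_k\tilde w(t+V_k)-\mu_i\int\tilde w .$$
For $R\le l\le\ell$ let

$$q_i(y)=P[S_i(0)>y\mu_i^{1/2}],\qquad T_n(y,l)=(\ell/l)^d\sum_iP\Big[\max_{[0,l]^d}S_i>y\mu_i^{1/2}\Big].\tag{10}$$

LEMMA 2. (a) *Let $y=O(L/a_n)$. There are $\varepsilon_n\to0$ such that, for all $i$ and $x\in B_i$,*
$$(1-\varepsilon_n)q_i(y+\varepsilon_n/a_n)-e^{-2L}\le P[Z_n(x)>y]\le(1+\varepsilon_n)q_i(y-\varepsilon_n/a_n)+e^{-2L}.$$

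(b) *Let $m=O(L/a_n)$ be a sequence of levels and $h$ a continuous function. Suppose that $T_n(m+z/a_n,l)\to h(z)$ for every $z$ and every sequence $l\in[R,\ell]$. Suppose also that the largest summand of $T_n(m+z/a_n,\ell)$ tends to zero. Then $P[a_n(M_n-m)\le z]\to e^{-h(z)}$.*

PROOF. The event $Z_n(x)>y$ says that the centered sum of the $w((x-X_j)/b)$ exceeds $y(\lambda f(x))^{1/2}$. An error $o(1/\theta_n)$ in either quantity amounts to a change $o(1/a_n)$ in $y$. In particular, $\lambda f(x)$ may be replaced by $\mu_i$ on $B_i$, since the resulting error is $O(L(\ell b)^\beta/\theta_n)$. We make three further replacements.

First, $w-\tilde w$ and its gradient have supremum and $L^2$ norms $O(1/R)$. Apply (9) and Lemma 1 on $O(e^L)$ cubes in the variable $x/b$. Outside a rare event, replacing $w$ by $\tilde w$ changes the centered sum, uniformly in $x$, by at most
$$CR^{-1}\{(\lambda L)^{1/2}+L\}\log L.$$
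This is $o(1/\theta_n)$ by (8).

Second, let $B$ be a union of a fixed number of blocks, each enlarged to twice its side, and let $p=\int_Bf=O(\ell^de^{-L})$. Let $P'$ refer to a Poisson process of intensity $nf$. On configurations with $k$ points in $B$, the likelihood ratio of the sample to the Poisson process, both restricted to $B$, is
$$P[\mathrm{Poisson}(n-np)=n-k]\,/\,P[\mathrm{Poisson}(n)=n].$$
This is at most $1+o(1)$, and it tends to one if $k-np=o(n^{1/2})$. Outside a rare event, $|k-np|\le\{(npL)^{1/2}+L\}\log L=o(n^{1/2})$. Therefore, uniformly over events $\mathcal A$ determined by the points in $B$, and for every $K$,

$$P(\mathcal A)=(1+o(1))P'(\mathcal A)+O(e^{-KL}).\tag{11}$$

Third, write points near $B_i$ as $x_i+bv$ with $v\in[-\ell,\ell]^d$. The map
$$\Theta v=\Big(\int_0^{v_1}\frac{f(x_i+b(s,v_2,\dots,v_d))}{f(x_i)}\,ds,\ v_2,\dots,v_d\Big)$$
carries the Poisson process to one of constant intensity $\mu_i$ on a set containing $[1-\ell,\ell-1]^d$. It moves no point by more than $C\ell(\ell b)^\beta$. Apply (9) and Lemma 1 to $\tilde w(t-v)-\tilde w(t-\Theta v)$, for $t\in[-\ell/2,\ell/2]^d$. Outside a rare event the centered sum again changes by $o(1/\theta_n)$. The new sum has the law of $S_i$ on this cube. This proves (a), and also the corresponding inequalities for the maximum over any cube in $B_i$.

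For (b), take $y=m+z/a_n$ and remove from each block a frame of width $Rb$. A frame is covered by $O((\ell/R)^{d-1})$ cubes of side $Rb$. The probability of an exceedance in some frame is therefore at most
$$C(R/\ell)\,T_n(y-\varepsilon_n/a_n,R)+o(1)\to0.$$
Let $\mathcal A_i$ be the event that the truncated centered sum exceeds $y\mu_i^{1/2}$ somewhere in the remaining part of $B_i$. These events depend on disjoint blocks, so they are independent under $P'$. Also $\sum P'(\mathcal A_i)\to h(z)$ and $\max P'(\mathcal A_i)\to0$. By (11), the $k$th factorial moment under $P$ of the number of $\mathcal A_i$ that occur tends to $h(z)^k$. This number is thus asymptotically Poisson, and (b) follows. ∎

(ii) In the next lemma the $V_k$ form either a homogeneous Poisson process on $\mathbb T$ or a set of independent uniform points whose number is nonrandom. The process $S(t)$ is $\sum\tilde w(t+V_k)$ less a constant, and $U=\sum|\nabla\tilde w(V_k)|^2$. All quantities may depend on $n$.

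LEMMA 3. *Let $u$ be a level with $q=P[S(0)>u]\ge e^{-CL}$. Let $\tau>0$, and let $H$ be a symmetric matrix such that the eigenvalues of $\tau H$ are positive and of exact order $L$. Assume the following.*

(a) *The norms $\|\tau\nabla S(0)\|_L$, $\|\tau\nabla^2S(0)\|_L$ and $\|\tau^2U\|_L$ are $O(L^2)$.*

(b) *For all $K,\varepsilon>0$ there are $\delta\in(0,\frac12)$ and $c_0>0$ such that, for large $n$, the intersection of $\{S(0)>u-K/\tau\}$ with any one of the events*

$$|\tau U-\operatorname{tr}H|+|\Delta S(0)+\operatorname{tr}H|>\varepsilon\operatorname{tr}H,\tag{12}$$

$$|S(t)-S(0)-t'\nabla S(0)+\tfrac12t'Ht|>\tfrac12\varepsilon\,t'Ht\qquad(|t|\le2\delta),\tag{13}$$

$$S(t)>u-K/\tau\qquad(|t|\ge\delta/2)\tag{14}$$

*has probability at most $q\exp(-c_0L^{1/2})$.*

*Then, with $\rho=\det(\tau H/2\pi)^{1/2}$, for bounded $z$ and $R\le l\le\ell$,*

$$P[S(0)>u+z/\tau]\sim qe^{-z},\qquad P\Big[\max_{[0,l]^d}S>u+z/\tau\Big]\sim l^d\rho\,qe^{-z}.\tag{15}$$

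PROOF. By monotonicity it is enough to consider fixed $z$. Put $\xi=\tau(S(0)-u)$. Let $h$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\eta,\infty)$, where $\eta>0$. The divergence in $V_k$ of $h(\xi-z)\nabla\tilde w(V_k)$ has integral zero over the torus. Summing over $k$ and taking expectations gives

$$E[h'(\xi-z)\,\tau U+h(\xi-z)\,\Delta S(0)]=0.\tag{16}$$

Divide by $\operatorname{tr}H$. For $z\ge-K$, the part of the expectation taken over the event (12) is at most
$$CL\{q\exp(-c_0L^{1/2})\}^{1-1/L}=o(q),$$
by (a), (b) and Hölder's inequality. The same bound holds if $\tau U/\operatorname{tr}H$ and $\Delta S(0)/\operatorname{tr}H$ are replaced by $1$ and $-1$. Since $\varepsilon$ is arbitrary, the function $F_n(z)=Eh(\xi-z)/q$ satisfies
$$F_n'=-(1+o(1))F_n+o(1)$$
uniformly on bounded intervals. As $F_n(0)\le1$, it follows that $F_n(z)=F_n(0)e^{-z}+o(1)$. We also have $F_n(-\eta)\ge1$ and $F_n(z)\le P[\xi>z]/q\le F_n(z-\eta)$. Letting $\eta\to0$ gives the first relation in (15).

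Now take a lattice in $\mathbb T$ with mesh at most $L^{-8}$ and $L^{O(1)}$ points. Let $G$ be the event on which both of the following hold:

- the local $C^{1/2}$ norm of $\tau\nabla S$ is everywhere at most $L^3$;
- for no lattice points $t_0,t$ with $S(t_0)>u-K/\tau$ does the shifted process $S(t_0+\cdot)$ satisfy (13) or (14).

By (a), (b), Lemma 1 and stationarity, $P(G^c)=o(q)$.

Let $\zeta=\tau(\max_{\mathbb T}S-u)$, and suppose that $G$ holds and $\zeta>1-K$. At a lattice point $t_0$ nearest to a maximum point we have $\tau(S(t_0)-u)=\zeta+O(L^{-5})$ and $\tau\nabla S(t_0)=O(L^{-1})$. Rounding $t$ to the lattice, we find for large $n$ that

$$\begin{aligned}|\tau\{S(t_0+t)-u\}-\zeta+\tfrac12\tau t'Ht|&\le\tfrac12\varepsilon\tau t'Ht+\varepsilon&&(|t|\le\delta),\\ \tau\{S(t_0+t)-u\}&\le1-K&&(|t|\ge\delta).\end{aligned}\tag{17}$$

For $z>2-K$, the set $\mathcal X_z=\{t:\tau(S(t)-u)>z\}$ therefore has diameter less than one. It lies between the two ellipsoids given by the first line of (17). (The inner ellipsoid cannot reach $|t|=\delta$, where both lines apply.) Thus on $G$, with $\varepsilon<1$,

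$$\Big(\frac{\zeta-z-\varepsilon}{1+\varepsilon}\Big)_+^{d/2}\le\Gamma(1+d/2)\,\rho\,|\mathcal X_z|\le\Big(\frac{\zeta-z+\varepsilon}{1-\varepsilon}\Big)_+^{d/2}.\tag{18}$$

This also holds when $\zeta\le1-K$, since all three terms are then zero.

Let $\varepsilon\to0$ and $K\to\infty$ so slowly that (18) and $P(G^c)=o(q)$ remain valid. By stationarity and the first part of the proof, $E[|\mathcal X_z|;G]\sim|\mathbb T|qe^{-z}$. Hence the measures $\pi_n=P[\zeta\in\cdot\,,G]/(|\mathbb T|\rho q)$ satisfy

$$\int(s-z)_+^{d/2}\,\pi_n(ds)\to\Gamma(1+d/2)e^{-z}\quad\text{for every }z.\tag{19}$$

For $z_1>z$ and $s\ge2z_1-z$ we have $s-z\le2(s-z_1)$. So these $s$ contribute at most $Ce^{-z_1}$ to (19) in the limit. It follows that no mass escapes to $+\infty$, and that every vague limit $\pi$ satisfies (19) with equality. Multiply this equality by $(z-z_0)_+^{d/2-1}$ and integrate in $z$. The result is
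$$\int(s-z_0)_+^d\,\pi(ds)=d!\,e^{-z_0}.$$
Differentiating $d+1$ times gives $\pi(ds)=e^{-s}ds$. Therefore $P[\zeta>z]\sim|\mathbb T|\rho qe^{-z}$.

Finally, given $\zeta>z$, choose a point uniformly from $\mathcal X_z$. By stationarity this point is uniform on $\mathbb T$. If it lies in $[0,l]^d$, then $\mathcal X_z$ meets that cube. Conversely, if $\mathcal X_z$ meets the cube and $G$ holds, the point lies in $[-1,l+1]^d$. Since $l\to\infty$, the second relation in (15) follows. ∎

**4. The double exponential law.** *In this section (1) is assumed*, so that $\theta_n=o(L^{1/2})$. We first verify the hypotheses of Lemma 3 for one block and then sum over the blocks.

(i) Fix a block $i$ and a level $y\asymp y_n$. Write $S=S_i$, $u=y\mu_i^{1/2}$ and $q=q_i(y)$. Define $\tau,I,H,\kappa$ by
$$\mu_i\tilde\psi'(\tau)=u,\qquad I=I_i(y)=\mu_i\tilde J(\tau),\qquad H=\tau\mu_i\tilde A(\tau),\qquad\kappa=L/(1+\tau).$$
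By (6) and (7), $\tau\asymp\theta_n$ and $\tau u\asymp I\asymp L$, and the eigenvalues of $H$ are of exact order $u$. In case II we may suppose that $\tau$ has a limit $\tau_\infty$. Notice that $\kappa\ge L^{1/2}$ for large $n$ and that $\tau=o(\kappa)$. Hypothesis (a) of Lemma 3 follows from (8) and (9), because the derivatives of $\tilde w$ have integral zero.

Under $P_\tau$ let the $V_k$ form a Poisson process of intensity $\mu_ie^{\tau\tilde w(v)}$. Then $E_\tau S(0)=u$ and

$$dP/dP_\tau=\exp\{-I-\tau(S(0)-u)\}.\tag{20}$$

We claim that

$$e^{-I-o(\kappa)}\le q\le e^{-I}.\tag{21}$$

The upper bound is clear. For the lower bound it suffices to show that $0<\tau(S(0)-u)<o(\kappa)$ with $P_\tau$-probability $e^{-o(\kappa)}$. In cases I and II this follows from the central limit theorem, since $\tau S(0)$ has bounded jumps and variance of order $L\asymp\kappa$.

In case III, let $N_1$ be the number of points in the unit ball. It is Poisson with a mean $k_1\sim\mu_i\gamma(\tau)\asymp\kappa$. By Laplace's method, each of these points contributes to $S(0)$ a term with mean $\bar w\to w_0$ and variance $O(\tau^{-2})$. The points outside the ball contribute the variance $O(\mu_ie^{\tau(w_0-c_0)})=O(\kappa\tau^{-2})$. Take $j=\lceil k_1+\kappa^{3/4}/\tau\rceil$. Since $j\sim k_1$, we have $P_\tau[N_1=j]=e^{-o(\kappa)}$. Given $N_1=j$, the variable $\tau(S(0)-u)$ has variance $O(\kappa)$ and mean
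$$\tau\bar w(j-k_1)\in[\bar w\kappa^{3/4},\ \bar w(\kappa^{3/4}+\tau)].$$
Because $\tau=o(\kappa)$, Chebyshev's inequality now gives (21). This is the essential use of (1).

By (20) and (21), hypothesis (b) will follow if each of the events (12)–(14) has $P_\tau$-probability at most $e^{-c_0\kappa}$.

(ii) Let $g$ be either a function with bounded supremum and $L^2$ norms, or the function $\tau|\nabla\tilde w|^2$. Put $Y=\sum g(V_k)$. Then for each $\varepsilon>0$

$$P_\tau[\,|Y-E_\tau Y|>\varepsilon u\,]\le2e^{-c_0\kappa}.\tag{22}$$

To see this, take $s=\sigma\tau/(1+\tau)$ with $|\sigma|$ small, and note that
$$\log E_\tau e^{s(Y-E_\tau Y)}\le s^2\mu_i\int g^2e^{|sg|+\tau\tilde w}\le C\sigma^2\kappa .$$
In cases I and II the last inequality holds because $\tau^2\mu_i=O(L)$. In case III the integral is $O(\gamma(\tau))$ by Laplace's method. For $g=\tau|\nabla\tilde w|^2$ we use here the inequality $|\nabla\tilde w|^2\le C(w_0-\tilde w)$, which is valid because $w_0-\tilde w$ is nonnegative with bounded second derivatives. It gives $|sg|\le\tau(w_0-\tilde w)/2$ for small $|\sigma|$. Since $|s|u\asymp|\sigma|\kappa$, Markov's inequality yields (22).

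It remains to locate the means. We have $E_\tau\tau U=\operatorname{tr}H$, and
$$\bar S(t)=E_\tau S(t)=\mu_i\int\tilde w(t+v)(e^{\tau\tilde w(v)}-1)\,dv$$
satisfies $\bar S(0)=u$, $\nabla\bar S(0)=0$ and $\nabla^2\bar S(0)=-H$. The function $\bar S/u$ and its first two derivatives converge uniformly to a function $\phi$ and its derivatives. In case III, $\phi=w/w_0$. In cases I and II,
$$\phi(t)=\int w(t+v)\,\Omega'(w(v))\,dv\Big/\int w\,\Omega'(w),$$
with $\Omega(a)=a^2/2$ and $\Omega(a)=(e^{\tau_\infty a}-1)/\tau_\infty-a$ respectively.

In every case $\phi$ vanishes at infinity, and $\phi(t)<\phi(0)=1$ for $t\ne0$. In case III this is (W2). In the other cases it follows by integrating
$$\Omega(w(t+v))-\Omega(w(v))\ge\Omega'(w(v))\{w(t+v)-w(v)\}.$$
The inequality is strict on a set of positive measure, since $\Omega$ is strictly convex and $w$ is not periodic.

Consequently, for $\delta$ small enough and $n$ large,
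$$|\bar S(t)-u+\tfrac12t'Ht|\le\tfrac14\varepsilon\,t'Ht\quad(|t|\le2\delta),\qquad\bar S(t)\le(1-c_0)u\quad(|t|\ge\delta/2).$$
Apply (22) with $g(v)$ equal in turn to
$$\tau|\nabla\tilde w(v)|^2,\qquad\Delta\tilde w(v),\qquad|t|^{-2}\{\tilde w(v+t)-\tilde w(v)-t'\nabla\tilde w(v)\},\qquad\tilde w(v+t).$$
As $K/\tau=o(u)$, this gives the required bounds for (12)–(14). Thus *(15) and (21) hold uniformly over the blocks, for all levels $y\asymp y_n$.*

(iii) Suppose that $y/y_n\to\eta>0$ and $\mu_i/\mu\to\omega\ge1$. By (6) and (7), $I_i(y)/L$ tends to a limit $\mathcal E(\omega,\eta)$. In cases I, II and III this limit is, respectively,

$$\eta^2,\qquad\frac1{J(\theta)}\sup_{a\ge0}\{a\eta\psi'(\theta)-\omega\psi(a\omega^{-1/2})\},\qquad\eta\,\omega^{1/2},\tag{23}$$

where $\theta=\lim\theta_n$. In each case $\mathcal E(1,1)=1$, and $\mathcal E$ is continuous, strictly increasing in $\eta$ and nondecreasing in $\omega$. In cases II and III it is strictly increasing in $\omega$. For case II this follows from $w\ge0$ and the expansion
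$$\omega\psi(a\omega^{-1/2})=\sum_{k\ge2}\frac{a^k\omega^{1-k/2}}{k!}\int w^k.$$

Put $\rho_n=b^d\nu_n\asymp L^{d/2}$ and $\tilde\Sigma_n(y)=\ell^d\rho_n\sum_iq_i(y)$. For every $\varepsilon>0$, a fraction of the blocks bounded away from zero have $\mu_i\le(1+\varepsilon)\mu$. So (21) gives
$$\log\tilde\Sigma_n(\eta y_n)=L\{1-\mathcal E(1,\eta)\}+o(L).$$
By Lemma 2(a) it follows that $m_n\sim y_n$.

Consider now the levels $m_n+z/a_n$. By (15) and (21), every summand of $T_n$ is at most $e^{-L+o(L)}$. Moreover, the blocks with $I_i(m_n)>(1+\varepsilon)L$ contribute $o(1)$ to both $\tilde\Sigma_n$ and $T_n$. This remains true if $\varepsilon\to0$ slowly enough.

For the other blocks, with $\tau$ and $H$ taken at $y=m_n$, we have
$$\tau\mu_i^{1/2}\sim a_n,\qquad\det(\tau H/2\pi)^{1/2}\sim\rho_n.$$
In case I this follows directly from (6). In cases II and III, (23) forces $\mu_i\sim\mu$. Then $\tilde\psi'(\tau)\sim\psi'(\theta_n)$, so that $\tau-\theta_n\to0$, and both relations follow.

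Summing (15) over these blocks, we find that $T_n(m_n+z/a_n,l)$ and $\tilde\Sigma_n(m_n+z/a_n)$ are both of the form
$$(1+o(1))\,e^{-z}\,\tilde\Sigma_n(m_n)+o(1).$$
By Lemma 2(a), so is $\Sigma_n(m_n+z/a_n)$. The latter is at most one for $z>0$ and exceeds one for $z<0$. Hence $\tilde\Sigma_n(m_n)\to1$, and all three expressions tend to $e^{-z}$. Lemma 2(b) now gives the first assertion below, and monotonicity gives the second.

THEOREM 1. *Let $f$ satisfy (F), let $w$ satisfy (W1), and let $b\to0$. Assume either that $nb^d/\log(1/b)\to\infty$, or that $w$ satisfies (W2) and*
$$\log^+(1/nb^d)=o((\log n)^{1/2}).$$
*Then, with the constants defined in (4) and (5),*

$$P[a_n(M_n-m_n)\le z]\to e^{-e^{-z}}\tag{24}$$

*for every $z$, and*
$$\sup_y\big|P[M_n\le y]-e^{-\Sigma_n(y)}\big|\to0.$$
*Moreover $m_n\sim\mu^{1/2}\psi'(\theta_n)$.*

When $\lambda/L\to0$, (7) gives
$$a_n\sim\mu^{1/2}w_0^{-1}\log(L/\lambda),\qquad m_n\sim L/a_n,\qquad\nu_n\sim b^{-d}\det(LQ/2\pi w_0)^{1/2}.$$
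The estimate is then far from uniformly consistent, and (24) is best read as the null distribution of a weighted scan statistic.

At the other extreme, the known Gaussian constants are recovered when $\lambda/L^3\to\infty$. By Feller [9], if independent, uniformly bounded, centered variables have a sum of variance $s^2\to\infty$, then the probability that the sum exceeds $xs$ is asymptotic to the standard normal tail at $x$, for $0\le x=o(s^{1/3})$. Since $\operatorname{Var}Z_n(x)=\alpha+O(b^\beta)$, this evaluates $\Sigma_n$, and Theorem 1 becomes

$$P\Big[\alpha^{-1/2}M_n\le(2L)^{1/2}+\frac{D+z}{(2L)^{1/2}}\Big]\to e^{-e^{-z}},\qquad e^D=\frac{(2L)^{(d-1)/2}}{(2\pi)^{(d+1)/2}}\det\Big(\frac{A(0)}\alpha\Big)^{1/2}.\tag{25}$$

For $d=1$ this is the theorem of [16], with the constant as in [4]. The factor 2 in the definition of $B$ in formula (64) of [16] should be omitted.

**5. Bandwidths at the threshold.** *Now assume (W2) and*
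$$\Lambda=\log(1/\lambda)\sim c(\log n)^{1/2},\qquad0<c<\infty.$$
In this section put $\kappa=L/\Lambda$. Then $\kappa\asymp L^{1/2}$, $\Lambda\sim c^2\kappa$ and $\theta_n\sim c^2\kappa/w_0$. The maximum is produced by a tight cluster of about $\kappa$ observations, and we shall have to distinguish clusters by their exact size. Let $N$ be the number of points $V_k$ on $\mathbb T$, and set

$$r=e^{2c^2/d},\qquad s_-=\frac{w_0}{r-1},\qquad s_+=s_-+w_0=rs_-,\qquad s_0=\frac{dw_0}{2c^2}.\tag{26}$$

(i) We use the centering $m_n^*=\inf\{y:T_n(y,\ell)\le1\}$, and put $u=m_n^*\mu^{1/2}$.

At a level with $y\mu^{1/2}=\eta w_0\kappa$, an exceedance by $S_i$ requires $N>\eta\kappa$. This has probability at most $e^{-\eta L+o(L)}$. Conversely, if $\mu_i\le(1+\varepsilon)\mu$, an exceedance is ensured by $\lceil(1+2\varepsilon)\eta\kappa\rceil$ points in a sufficiently small fixed ball about the origin. This has probability $e^{-(1+2\varepsilon)\eta L+o(L)}$.

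It follows that $u\sim w_0\kappa$, and that every summand of $T_n(m_n^*+z/a_n,\ell)$ is at most $e^{-L+o(L)}$. The event $N>3\kappa$ has probability at most $e^{-3L+o(L)}$ and may be ignored.

Put $g=w_0-\tilde w\ge0$, and define $s_j$ and $e_i\ge0$ by
$$s_j=jw_0-u,\qquad u+e_i=m_n^*\mu_i^{1/2}+\mu_i\int\tilde w.$$
On $N=j$, the inequality $S_i(0)>m_n^*\mu_i^{1/2}$ reads $\sum g(V_k)<s_j-e_i$. Let $q_{ij}$ be the probability that $N=j$ and this inequality holds. Pass to a subsequence along which $-u$ converges modulo $w_0$. The $s_j$ then approach an arithmetic progression of step $w_0$.

Let $\Psi(\tau)=\int_{\mathbb T}e^{-\tau g}$. For $\tau\asymp\kappa$ we have $\Psi(\tau)\sim(2\pi/\tau)^{d/2}(\det Q)^{-1/2}$, and Markov's inequality gives

$$q_{ij}\le\frac{\mu_i^j}{j!}\,\Psi(\tau)^j\,e^{\tau(s_j-e_i)}.\tag{27}$$

For $j\le3\kappa$ we have $(\mu_i/\mu)^j\le(1+e_i/u)^{2j}=e^{O(e_i)}$. Put
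$$j_0=\lceil u/w_0\rceil,\qquad C_n=\mu^{j_0}\Psi(\kappa)^{j_0}e^{\Lambda s_{j_0}/w_0}/j_0!,$$
and take $\tau=x\kappa$ with $x>0$ fixed. A unit increase in $j$ multiplies $\mu^j\Psi(\tau)^j/j!$ by $e^{-\Lambda+O(\log\kappa)}$. Hence, uniformly for $s_j\ge-1$ and $j\le3\kappa$,

$$\kappa^{-1}\log(q_{ij}/C_n)\le x(s_j-e_i)-\tfrac d2\log x-c^2s_j/w_0+o(1+|s_j|+e_i).\tag{28}$$

This bound is unaffected if the level for $S_i$ is changed by $O(1/\kappa)$. No exceedance is possible when $s_j<-1$.

Let $\Phi(s,e)$ be the infimum over $x>0$ of $x(s-e)-\frac d2\log x-c^2s/w_0$. It is $-\infty$ for $s\le e$. For $s>e$ it is attained at $x=d/\{2(s-e)\}$, and
$$\Phi(s,e)=\tfrac d2\log(s-e)-c^2s/w_0+\text{const}.$$
The difference $\Phi(s+w_0,0)-\Phi(s,0)=\frac d2\log(1+w_0/s)-c^2$ is strictly decreasing and vanishes at $s_-$. So on the limiting progression, $\Phi(s,0)$ attains its maximum $\Phi^*$ exactly on the set $\mathcal S$ of members lying in $[s_-,s_+]$. This set is either a single interior point or the pair $\{s_-,s_+\}$.

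(ii) Suppose that $s_j\to s\in\mathcal S$ and $e_i\to0$, so that $j\sim\kappa$ and $\mu_i\sim\mu$. We verify Lemma 3 for $S_i$ conditionally on $N=j$, at the level $m_n^*\mu_i^{1/2}$, with
$$\tau=\kappa d/(2s),\qquad H=\kappa Q.$$
Hypothesis (a) holds deterministically.

Under $P_\tau$ let the $j$ points be independent with density $e^{-\tau g}/\Psi(\tau)$. Then $\tau^{1/2}V_k$ is asymptotically normal with mean zero and covariance $Q^{-1}$, and $E_\tau e^{\tau g(V_k)/2}=\Psi(\tau/2)/\Psi(\tau)$ is bounded. Recall that $|\nabla\tilde w|^2\le Cg$. Hence
$$E_\tau\,\tau g(V_k)\to d/2,\qquad E_\tau\,\tau|\nabla\tilde w(V_k)|^2\to\operatorname{tr}Q,$$
and $E_\tau\tilde w(t+V_k)\to w(t)$ uniformly together with two derivatives.

Apply the first of these limits with $\tau_1=(1+\varepsilon)\tau$ in place of $\tau$. Under $P_{\tau_1}$, the sum $\sum g(V_k)$ tends in probability to $s/(1+\varepsilon)<s$. Changing measure, we find that the conditional probability $q$ of an exceedance at the origin is at least
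$$\{\Psi(\tau_1)/|\mathbb T|\}^j\,e^{\tau s-o(\kappa)}.$$
Now $\Psi(\tau_1)^j=\Psi(\tau)^j(1+\varepsilon)^{-dj/2}e^{o(\kappa)}$. Letting $\varepsilon\to0$, and using Markov's inequality for the upper bound, we obtain

$$q=\{\Psi(\tau)/|\mathbb T|\}^j\,e^{\tau s+o(\kappa)}.\tag{29}$$

In particular $q\ge e^{-L}$ for large $n$, and $q_{ij}=C_ne^{\kappa\Phi^*+o(\kappa)}$.

For $\delta$ small enough, each of the events (12)–(14) requires a deviation of order $j$ in one of the sums of independent terms formed from the four functions listed in Section 4(ii). This follows from the limits of the means just given and from (W2). The terms have uniformly bounded exponential moments of some fixed order, so each event has $P_\tau$-probability at most $e^{-c_0\kappa}$. On the event that $S_i(0)$ exceeds the level less $K/\tau$, (29) shows that $dP/dP_\tau\le qe^{o(\kappa)}$. Thus hypothesis (b) holds.

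Since $\tau/\theta_n\to s_0/s$, Lemma 3 gives

$$P\Big[\max_{[0,l]^d}S_i>(m_n^*+z/a_n)\mu_i^{1/2},\ N=j\Big]\sim l^d\det(\tau H/2\pi)^{1/2}\,q_{ij}\,e^{-zs_0/s}.\tag{30}$$

(iii) By the Hölder condition, at least a fraction $L^{-C}$ of the blocks have $e_i\le1/\kappa$. Since $T_n(m_n^*,\ell)\le1$, the estimate following (29) shows that

$$e^LC_ne^{\kappa\Phi^*}\le e^{o(\kappa)}.\tag{31}$$

Consider the pairs $(i,j)$ for which $e_i>\varepsilon$, or $s_j$ is farther than $\varepsilon$ from $\mathcal S$. For all such pairs
$$q_{ij}\le C_ne^{\kappa(\Phi^*-c_0)},$$
with $c_0$ depending on $\varepsilon$. When $s_j+e_i$ is large this follows from (28) with $x=c^2/(2w_0)$. When it is bounded, it follows from (28) by compactness, since $\Phi<\Phi^*$ at every limit point of $(s_j,e_i)$.

On $N\le3\kappa$ the process $S_i$ has Lipschitz constant $O(\kappa)$. Its maximum is therefore within $O(1/\kappa)$ of its maximum over a lattice of mesh $1/L$, which has $L^{O(1)}$ points. By (31), the pairs under consideration contribute at most $e^{-c_0\kappa+o(\kappa)}$ to $T_n(m_n^*+z/a_n,l)$.

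Let $\varepsilon\to0$ slowly and sum (30) over the remaining pairs. This gives
$$T_n(m_n^*+z/a_n,l)=(1+o(1))\sum_{s\in\mathcal S}p_{n,s}\,e^{-zs_0/s}+o(1),$$
where the $p_{n,s}\ge0$ do not depend on $z$ or $l$. The definition of $m_n^*$ forces $\sum_sp_{n,s}\to1$. Along a further subsequence $p_{n,s}\to p_s$, and Lemma 2(b) yields

$$P[a_n(M_n-m_n^*)\le z]\to\exp\Big\{-\sum_{s\in\mathcal S}p_se^{-zs_0/s}\Big\},\qquad\sum_{s\in\mathcal S}p_s=1.\tag{32}$$

(iv) It remains to show that both terms in (32) can be present, with any prescribed weights $p$ and $1-p$. For fixed $n$, regard $b$ as a variable. Let $F_b$ be the distribution function of $a_nM_n+Y/\log n$, where $Y$ is an independent standard normal variable. It is strictly increasing, and jointly continuous in $b$ and its argument. Define
$$\zeta(b)=F_b^{-1}(e^{-1}),\qquad\hat u(b)=\zeta(b)/\theta_n,\qquad W(b)=-\log F_b(\zeta(b)+1).$$
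These functions are continuous in $b$.

Every limit in (32) is continuous, strictly increasing and equal to $e^{-1}$ at zero. So along any bandwidth sequence of the kind considered in this section, $\zeta(b)-a_nm_n^*\to0$, and hence $\hat u(b)-u\to0$. Along a subsequence on which (32) holds, we also have $W(b)\to\sum p_se^{-s_0/s}$.

Recall that $u\sim w_0(\log n)^{1/2}/c$, and that this holds for each value of $c$. We can therefore choose $\delta_n\to0$ so slowly that $\hat u(b)$ varies by more than $3w_0$ as $\Lambda/(\log n)^{1/2}$ runs through $[c,c+\delta_n]$.

Fix a small $\varepsilon>0$. This range of bandwidths contains an interval on which $-\hat u(b)$, shifted by a multiple of $w_0$, stays in $[s_+-\varepsilon,s_++\varepsilon]$ and takes the two extreme values at the endpoints. At these endpoints $\mathcal S$ consists of the single point $s_+-\varepsilon$ or $s_-+\varepsilon$. The corresponding limits of $W$ are $e^{-s_0/(s_+-\varepsilon)}$ and $e^{-s_0/(s_-+\varepsilon)}$.

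Now let $\varepsilon\to0$ slowly. The intermediate value theorem provides bandwidths $b(n)$ for which
$$-u\to s_+\ \text{modulo }w_0,\qquad W(b(n))\to pe^{-s_0/s_+}+(1-p)e^{-s_0/s_-}.$$
For this sequence $\mathcal S=\{s_-,s_+\}$. The limit of $W$ shows that $p_{s_+}=p$ in every subsequential limit (32), so the whole sequence converges. A change of scale in (32) completes the proof of the following theorem.

THEOREM 2. *Let $f$ satisfy (F), let $w$ satisfy (W1) and (W2), and let $0<c<\infty$. Put $r=e^{2c^2/d}$ and*
$$G_p(z)=\exp\{-pe^{-z}-(1-p)e^{-rz}\},\qquad0\le p\le1.$$

(a) *Suppose that $\log(1/nb^d)\sim c(\log n)^{1/2}$. Then every subsequence has a further subsequence along which $M_n$, linearly normalized, converges in distribution to some $G_p$.*

(b) *For each $p\in[0,1]$ there is a bandwidth sequence with $\log(1/nb^d)\sim c(\log n)^{1/2}$ such that, for every $z$,*
$$P[(s_0/s_+)\,a_n(M_n-m_n^*)\le z]\to G_p(z).$$

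For $0<p<1$ the function $\log(-\log G_p)$ is strictly convex, so $G_p$ is not of double exponential type. By the convergence of types theorem, no linear normalization gives the double exponential law for the bandwidths in (b) with such a $p$. Since $c$ can be arbitrarily small, condition (1) is sharp for every $f$ and $w$ satisfying (F), (W1) and (W2).

The failure at the threshold occurs only for particular bandwidths, namely those at which clusters of two consecutive sizes compete for the maximum. For the others, (32) is still double exponential, with a scale that depends on $u$ modulo $w_0$. Nothing has been proved here about bandwidths with $\log(1/nb^d)/(\log n)^{1/2}\to\infty$. It would also be of interest to treat weight functions that change sign or have a flat top when $nb^d=O(\log n)$.

## REFERENCES

[1] ALDOUS, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic.* Springer, New York.

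[2] ANDERSON, C. W., COLES, S. G. and HÜSLER, J. (1997). Maxima of Poisson-like variables and related triangular arrays. *Ann. Appl. Probab.* **7** 953–971.

[3] BERMAN, S. M. (1982). Sojourns and extremes of stationary processes. *Ann. Probab.* **10** 1–46.

[4] BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[5] BISMUT, J.-M. (1983). Calcul des variations stochastique et processus de sauts. *Z. Wahrsch. Verw. Gebiete* **63** 147–235.

[6] CHAN, H. P. (2009). Maxima of moving sums in a Poisson random field. *Adv. Appl. Probab.* **41** 647–663.

[7] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[8] DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

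[9] FELLER, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* **54** 361–372.

[10] GINÉ, E., KOLTCHINSKII, V. and SAKHANENKO, L. (2004). Kernel density estimators: convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* **130** 167–198.

[11] GINÉ, E. and NICKL, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

[12] HSING, T. and TEUGELS, J. L. (1989). Extremal properties of shot noise processes. *Adv. Appl. Probab.* **21** 513–525.

[13] McDIARMID, C. and MÜLLER, T. (2011). On the chromatic number of random geometric graphs. *Combinatorica* **31** 423–488.

[14] MÜLLER, T. (2008). Two-point concentration in random geometric graphs. *Combinatorica* **28** 529–545.

[15] RIO, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Related Fields* **98** 21–45.

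[16] ROSENBLATT, M. (1971). Curve estimates. *Ann. Math. Statist.* **42** 1815–1842.

[17] WOODROOFE, M. (1967). On the maximum deviation of the sample density. *Ann. Math. Statist.* **38** 475–481.
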